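\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Cs}{C_{\mathrm{stab}}}
\newcommand{\Cd}{C_{\mathrm{disc}}}
\newcommand{\Cf}{C_{\mathrm{flux}}}

\title{A short proof of the error decomposition for\\ learned conservation laws on point clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Shaffer, Kinch, Hsieh and Trask on meshfree exterior calculus (MEEC), which bounds the error of a learned solution by a discretization term plus a kernel term. The proof uses one property of the discrete divergence, its exactness on affine fields, and one geometric series. Exactness gives both consistency and the flux constant. The series gives both existence and the error bound. No separate stability estimate, polynomial reproduction theorem or edge quadrature estimate is needed, and the argument allows any norm and edge weights of either sign. A summation by parts then gives more. For smooth solutions, nonnegative weights and a kernel with small Lipschitz constant, the energy error is $O(h^2+\gamma)$ with explicit constants, where $\gamma$ is the kernel error. The original paper observed this second-order rate only numerically.
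\end{abstract}

% ============================================================
\section{Introduction}
\label{sec:intro}

A flux law learned on one domain is useful on another only if a small error in the law causes a small error in the solution. Shaffer, Kinch, Hsieh and Trask \cite{meec} make this precise for their point-cloud model MEEC-Net. Their Theorem~1 compares the learned solution $u_\theta$ with the nodal values $I_hu^\star$ of the exact one:
\begin{equation}
\label{eq:main}
\|u_\theta-I_hu^\star\|\le \Cs(h)\,\bigl(\Cd\,h+\Cf\,\gamma\bigr).
\end{equation}

The theorem comes with three supporting claims: $u_\theta$ exists and is unique, the scheme with the exact kernel is $O(h)$-consistent, and $\Cf$ is uniform over regular clouds. In \cite{meec}, inequality \eqref{eq:main} is deduced from a residual stability estimate (Proposition~3), with existence stated but not proved. Consistency is referred to a truncation theorem (Theorem~2 and Appendices~B and~C) combined with a comparison of discrete fluxes and line integrals (Proposition~2). The bound on $\Cf$ is assumed in the proof of Lemma~1.

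Once these claims are granted, the last step in \cite{meec} is already only a few lines, and we claim no new idea for it. What we simplify is the proof of the whole statement, starting from the definition of the scheme.

\medskip
\noindent\textit{Contributions:}

\smallskip
\noindent\textbf{1. Both constants from affine exactness} (\S\ref{sec:weights}, \S\ref{sec:consistency}). We insert two affine fields into the constraint that defines the weights. This bounds $\Cf$ and proves consistency, for the diffusive and nonlinear fluxes at once. The consistency proof needs no moment system, line integral, degree bound or lower bound on edge lengths.

\smallskip
\noindent\textbf{2. Existence and error from one series} (\S\ref{sec:theory}). We start Picard iteration at $I_hu^\star$. The right side of \eqref{eq:main} bounds the total length of its steps.

\smallskip
\noindent\textbf{3. Uniform stability and second order} (\S\ref{sec:results}). For nonnegative weights, the same identities settle two points left open in \cite{meec}: a stability constant independent of $h$, and the $O(h^2)$ rate. The proof of \eqref{eq:main} does not depend on this part.

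% ============================================================
\section{Related Work}

\paragraph{Consistency and stability.}
Bounds of the form \eqref{eq:main} go back to Lax and Richtmyer \cite{lax}. See Keller \cite{keller} for nonlinear problems, and Di Pietro and Droniou \cite{dpd} for energy estimates against an interpolant. Our series is the standard proof of Banach's contraction principle \cite{banach} and its a priori estimate, with a particular starting point. We know of no proof of the MEEC theorem other than the one in \cite{meec}.

\paragraph{Meshfree methods.}
Mirzaei, Schaback and Dehghan \cite{mirzaei} prove the general truncation theorem quoted in \cite{meec}. The closest argument to our Proposition~\ref{prop:cons} is \cite[Appendix~C]{meec}, which treats exact line integrals on quasi-uniform clouds. We take from it the subtraction of an affine Taylor polynomial and the identity \eqref{eq:trace}. Measuring a stencil by its distance-weighted absolute sum, which is controlled automatically for positive stencils, is an idea found in Davydov and Schaback \cite[\S4.3]{ds}. Gaining an order by writing the leading truncation error as a discrete divergence is the classical mechanism of supraconvergence \cite{ts,kreiss}.

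\paragraph{Structure-preserving machine learning.}
Trask, Huang and Hu \cite[Theorem~3.6]{thh} prove well-posedness of Lipschitz perturbations of graph Hodge Laplacians in the energy norm, using the Leray--Schauder theorem. Smallness conditions like our $\tau<1$ appear in \cite{kinch,geonew}. Appendix~\ref{app:energy} follows the energy method of \cite{thh} and of two-point finite volume schemes \cite{egh}. Its Poincar\'e inequality is a discrete version of the textbook proof based on $\nabla\cdot x=d$.

% ============================================================
\section{Background and Problem Setting}
\label{sec:prelim}

\paragraph{The MEEC complex.}
Let $\Omega\subset\R^d$ be bounded. Let $\cX=\cX_I\cup\cX_B\subset\overline\Omega$ be a finite set of interior and boundary nodes with fill distance $h$. An oriented edge $e=(i,j)$ has displacement $\delta x_e=x_j-x_i$, length $r_e$, direction $\hat e=\delta x_e/r_e$ and midpoint $\bar x_e$. Edges joining two boundary nodes enter no equation, so we discard them. Put $\rho=\max_e r_e$ and $r_{\min}=\min_e r_e$. In \cite{meec}, $\rho=O(h)$. Throughout, $|\cdot|$ is the Euclidean norm or its operator norm.

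For a nodal field $w$, write $(d_0w)_e=w_j-w_i$ and $\bar w_e=(w_i+w_j)/2$. Interior nodes carry volumes $m_i>0$ with $\sum_i m_i=|\Omega|$, and edges carry weights $a_e\in\R$. The operator $D=d_0^\top M_1$ acts on edge cochains by
\[
(D\sigma)_i=\sum_{e\ni i}s_e(i)\,a_e\,\sigma_e,\qquad i\in\cX_I,
\]
where $s_e(i)$ is $+1$ at the head of $e$ and $-1$ at its tail.

We regard a flux field $p$ as a matrix with $d$ columns, take divergences row by row, and set $[p]_e=p(\bar x_e)\,\delta x_e$. For affine $p$ this is the line integral along $e$. The constraint that defines the MEEC weights \cite[\S4.1]{meec} therefore reads
\begin{equation}
\label{eq:exact}
(D[p])_i=-m_i\,\nabla\cdot p\qquad\text{for all affine $p$ and all }i\in\cX_I .
\end{equation}
We use nothing else about their construction.

\paragraph{The learned conservation law.}
Let $u$ be a state with values in $\R^{N_F}$, let $\mu$ be a fixed parameter field, and put $z=(u,\mu)$. The edge features and the learned flux are
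\[
\xi_e(u)=\bigl(P_e\bar z_e,\;P_e(d_0z)_e/r_e\bigr),
\qquad
F_\theta(u)_e=r_e\,\cK_\theta(\xi_e(u)),
\]
where the orthogonal matrix $P_e$ expresses each channel in the frame of $e$. With background diffusion $\epsilon>0$, the residual is
\[
G_\theta(u)=Ku+N_\theta(u)-b,\qquad K=\epsilon Dd_0,\quad N_\theta=DF_\theta,\quad b_i=m_if(x_i).
\]
Replacing $\cK_\theta$ by the exact kernel $\cK^\star$ defines $F_h^\star$ and $G_h^\star$.

The continuum solution $u^\star$ has constitutive flux $\sigma^\star$. Its total flux $S=\epsilon\nabla u^\star+\sigma^\star$ satisfies $-\nabla\cdot S=f$, in the sign convention of \cite[\S3]{meec}. Write $v=I_hu^\star$. Let $\Xi$ be a feature set containing every $\xi_e(v)$, and put $\gamma=\sup_\Xi|\cK_\theta-\cK^\star|$.

\paragraph{Norms.}
Let $V$ be the space of nodal fields that vanish on $\cX_B$. Residuals lie in $V$, and the states with the correct Dirichlet data form $v+V$. Fix any two norms on $V$, namely $\|\cdot\|$ for errors and $\|\cdot\|_*$ for residuals. The single unspecified norm of \cite{meec} is the case in which they agree. Operator norms and Lipschitz constants refer to this pair, and $K^{-1}$ is the inverse of $K|_V$. The flux constant is the operator norm
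\[
\Cf=\max\{\|D\sigma\|_*:\ |\sigma_e|\le r_e\text{ for all }e\}.
\]
We also write $C_m=\max\{\|g\|_*: |g_i|\le m_i\text{ for all }i\in\cX_I\}$.

% ============================================================
\section{Method}
\label{sec:method}

This section contains the entire proof. We apply \eqref{eq:exact} first to the position field and then to the Taylor polynomial of $S$, and finally sum a series.

\subsection{Size of the meshfree divergence}
\label{sec:weights}

Take $p(x)=(x-x_i)^\top$ in \eqref{eq:exact}. Here $\nabla\cdot p=d$, and $s_e(i)[p]_e=-r_e^2/2$ on each edge at $i$. Hence
\begin{equation}
\label{eq:trace}
\sum_{e\ni i}a_er_e^2=2d\,m_i,
\qquad\text{and so}\qquad
\sum_{e\ni i}|a_e|\,r_e^2\le 2d\Lambda\, m_i,
\end{equation}
where $\Lambda=\max_{i\in\cX_I}\bigl(\sum_{e\ni i}|a_e|r_e^2\big/\sum_{e\ni i}a_er_e^2\bigr)$. If $|\sigma_e|\le r_e$, then $|\sigma_e|\le r_e^2/r_{\min}$, so $|(D\sigma)_i|\le 2d\Lambda m_i/r_{\min}$. Thus
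\begin{equation}
\label{eq:flux}
\Cf\le 2d\Lambda\,C_m/r_{\min}.
\end{equation}

\begin{remark}[Signed weights]
\label{rem:signed}
For nonnegative weights, $\Lambda=1$. For signed weights, the truncation argument of \cite[Appendix~C]{meec} needs its stencil bound with absolute values, $\sum_{e\ni i}|a_e|r_e\le C_{\rm reg}m_i/h$. That bound gives $2d\Lambda\le C_{\rm reg}\,\rho/h$. So bounded $\Lambda$ is not an additional hypothesis.
\end{remark}

\subsection{Consistency of the conservation law}
\label{sec:consistency}

The following is a quantitative form of the setting of \cite[Proposition~2]{meec}, in which the flux is smooth and is represented by the edge features.

\begin{assumption}[Smooth, representable flux]
\label{ass:smooth}
Near the closed edges, $z=(u^\star,\mu)$ is $C^3$ and $S$ is $C^2$. Along each edge, $|\partial_{\hat e}^2z|$, $|\partial_{\hat e}^3z|$ and $|\partial_{\hat e}^2S|$ are at most $M$. The midpoint features $\xi_e^\circ=(P_ez(\bar x_e),P_e\partial_{\hat e}z(\bar x_e))$ lie in $\Xi$ and satisfy $\cK^\star(\xi^\circ_e)=\sigma^\star(\bar x_e)\hat e$. The kernel $\cK^\star$ is $L$-Lipschitz on $\Xi$.
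\end{assumption}

\begin{proposition}[Consistency]
\label{prop:cons}
Under Assumption~\ref{ass:smooth}, with $A=(1+\epsilon+L)M/6$,
\[
|G_h^\star(v)_i|\le 2d\Lambda A\,\rho\,m_i\qquad\text{for all }i\in\cX_I .
\]
\end{proposition}

\begin{proof}
Let $q=\epsilon d_0v+F_h^\star(v)$ be the total discrete flux, and let $p^i$ be the affine Taylor polynomial of $S$ at $x_i$. Since $-\nabla\cdot p^i=f(x_i)$, equation \eqref{eq:exact} gives $b_i=(D[p^i])_i$. Therefore
\begin{equation}
\label{eq:residual}
G_h^\star(v)_i=\sum_{e\ni i}s_e(i)\,a_e\,\bigl(q_e-[p^i]_e\bigr).
\end{equation}
By Taylor's formula at $\bar x_e$, the average and the difference quotient of $z$ differ from $z(\bar x_e)$ and $\partial_{\hat e}z(\bar x_e)$ by at most $Mr_e^2/8$ and $Mr_e^2/24$. These sum to $Mr_e^2/6$, so $|q_e-[S]_e|\le(\epsilon+L)Mr_e^3/6$. By Taylor's formula at $x_i$, we have $|[S]_e-[p^i]_e|\le Mr_e^3/8$. Hence
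\begin{equation}
\label{eq:edge}
|q_e-[p^i]_e|\le Ar_e^3\qquad\text{for either endpoint $i$ of $e$.}
\end{equation}
Insert this in \eqref{eq:residual}, and use $r_e^3\le\rho r_e^2$ and \eqref{eq:trace}.
\end{proof}

\subsection{Analysis of the learned model}
\label{sec:theory}

\begin{theorem}[Error decomposition; {\cite[Theorem~1]{meec}}]
\label{thm:main}
Let $K$ be invertible on $V$, let $N_\theta$ be $C_\theta$-Lipschitz on $v+V$, and suppose $\tau=\|K^{-1}\|C_\theta<1$. If $\|G_h^\star(v)\|_*\le\Cd h$, then $G_\theta$ has exactly one zero $u_\theta$ in $v+V$, and
\[
\|u_\theta-I_hu^\star\|\le\Cs(h)\,\bigl(\Cd\,h+\Cf\,\gamma\bigr),
\qquad \Cs(h)=\frac{\|K^{-1}\|}{1-\tau}.
\]
Under Assumption~\ref{ass:smooth}, the hypothesis on $G_h^\star$ holds with $\Cd=2d\Lambda A\,C_m\,\rho/h$.
\end{theorem}

\begin{proof}
The zeros of $G_\theta$ are the fixed points of the map $Tu=u-K^{-1}G_\theta(u)$ on $v+V$. Since $Tu-Tu'=-K^{-1}(N_\theta(u)-N_\theta(u'))$, this map contracts by the factor $\tau$ and has at most one fixed point. Also $G_\theta(v)=G_h^\star(v)+D\sigma$, where $\sigma_e=r_e(\cK_\theta-\cK^\star)(\xi_e(v))$ has size at most $\gamma r_e$. So
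\[
\sum_{n\ge0}\|T^{n+1}v-T^nv\|
\le\sum_{n\ge0}\tau^n\,\|K^{-1}G_\theta(v)\|
\le\frac{\|K^{-1}\|}{1-\tau}\bigl(\Cd h+\Cf\gamma\bigr).
\]
Thus $T^nv$ converges to a point within this distance of $v$, and the limit is fixed because $T$ is continuous. The last assertion follows from Proposition~\ref{prop:cons} and the definition of $C_m$.
\end{proof}

\begin{remark}[Scope]
The hypotheses are those of \cite{meec}, with positive definiteness of $K$ weakened to invertibility. The series argument uses only that $K$ and $D$ are linear. It therefore also covers the modified Neumann rows of \cite[Appendix~E]{meec}, with $V$ the fields that vanish at Dirichlet nodes. Like the truncation analysis in \cite{meec}, Proposition~\ref{prop:cons} concerns interior rows.
\end{remark}

% ============================================================
\section{Results}
\label{sec:results}

Whether the constants are uniform over a family of clouds depends on the norms. We evaluate them for two natural choices.

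\paragraph{Euclidean norm.}
Here $C_m=(\sum_im_i^2)^{1/2}\le(|\Omega|\max_im_i)^{1/2}$. Consider a quasi-uniform family, meaning that $r_{\min}\ge ch$, $\rho\le Ch$ and $m_i\le Ch^d$, with $\Lambda$, $A$ and the diameter of $\Omega$ bounded. Theorem~\ref{thm:main} and \eqref{eq:flux} give
\[
\Cd=O(h^{d/2}),\qquad \Cf=O(h^{d/2-1}).
\]
For $d\ge2$, both constants are thus bounded independently of shape and resolution, as asserted in \cite{meec}. The restriction on $d$ is necessary in this norm. On the uniform nearest-neighbor grid of $[0,1]$ with $n$ edges, $m_i=1/(n-1)$ and $a_e=n^2/(n-1)$. The alternating cochain $\sigma_e=\pm1/n$ then gives $\Cf\ge2\sqrt{n-1}$.

\paragraph{Energy norm.}
In this norm neither quasi-uniformity nor a restriction on $d$ is needed, and $\Cs$ can be bounded too. Define
\[
|\sigma|_a^2=\sum_e|a_e||\sigma_e|^2,\qquad
\|w\|_1=|d_0w|_a,\qquad
\|w\|_0^2=\sum_{i\in\cX_I}m_i|w_i|^2 .
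\]
Let $\alpha$ be the largest number such that $\sum_ea_e|(d_0w)_e|^2\ge\alpha\|w\|_1^2$ on $V$. Let $\Omega$ lie in a ball of radius $R$.

\begin{corollary}[Uniform stability and second order]
\label{cor:energy}
Suppose Assumption~\ref{ass:smooth} holds, and that $S$ is $C^3$ with $|\partial_{\hat e}^3S|\le M$ along each edge. Suppose that, at fixed parameter features, $\cK_\theta$ is $L_0$-Lipschitz in the average of $u$ and $L_1$-Lipschitz in its difference quotient. If
\[
\beta:=\epsilon\alpha-L_1-2R\Lambda L_0>0,
\]
then $u_\theta$ exists, is unique, and satisfies
\[
\|u_\theta-I_hu^\star\|_1\le
\frac{\sqrt{2d\Lambda|\Omega|}}{\beta}
\Bigl(\frac{(1+\epsilon+L+R\Lambda)M}{6}\,\rho^2+\gamma\Bigr).
\]
The error in $\|\cdot\|_0$ is at most $2R\sqrt{\Lambda/d}$ times this bound.
\end{corollary}

The proof is in Appendix~\ref{app:energy}. For nonnegative weights, $\alpha=\Lambda=1$. The cloud then enters the bound only through its longest edge, and the domain only through $|\Omega|$, $R$ and the smoothness of the solution.

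% ============================================================
\section{Conclusion}

The MEEC error decomposition, with its existence, consistency and flux claims, follows from exactness on affine fields and a geometric series. The residual formula \eqref{eq:residual} behind first-order consistency also yields second-order convergence.

\paragraph{Limitations.}
As in \cite{meec}, we take weights satisfying \eqref{eq:exact} as given and require the learned flux to be small relative to the diffusion. We do not show that training produces such a flux. The experiments in \cite{meec} allow negative weights, and we do not prove that $\alpha$ and $\Lambda$ are uniformly controlled for those clouds, although both can be computed on any given cloud. Corollary~\ref{cor:energy} assumes Dirichlet data and a solution that is smooth up to the boundary.

% ============================================================
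\appendix

\section{Stability and second-order error in the energy norm}
\label{app:energy}

We prove Corollary~\ref{cor:energy} by evaluating the constants of Theorem~\ref{thm:main}. Throughout, $w\in V$, and $r\bar w$ is the cochain with entries $r_e\bar w_e$. Since $w$ vanishes on $\cX_B$, summation by parts gives
\begin{equation}
\label{eq:parts}
\langle D\sigma,w\rangle:=\sum_{i\in\cX_I}(D\sigma)_i\cdot w_i=\sum_ea_e\,\sigma_e\cdot(d_0w)_e .
\end{equation}
Every edge has an interior endpoint, and $|\bar w_e|^2\le(|w_i|^2+|w_j|^2)/2$. So \eqref{eq:trace} gives
\begin{equation}
\label{eq:sizes}
|r|_a\le Q:=\sqrt{2d\Lambda|\Omega|},
\qquad
|r\bar w|_a\le\sqrt{d\Lambda}\,\|w\|_0 .
\end{equation}

\paragraph{Poincar\'e inequality.}
Let $y$ be the center of the ball and take $p(x)=(x-y)^\top$. Then $|[p]_e|\le Rr_e$, and $(D[p])_i=-d\,m_i$ by \eqref{eq:exact}. Apply \eqref{eq:parts} to the scalar field $|w|^2$, whose edge differences are $2\bar w_e\cdot(d_0w)_e$:
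\[
d\,\|w\|_0^2=-2\sum_ea_e[p]_e\;\bar w_e\cdot(d_0w)_e\le 2R\,|r\bar w|_a\,\|w\|_1 .
\]
With \eqref{eq:sizes}, this yields
\begin{equation}
\label{eq:poincare}
\|w\|_0\le2R\sqrt{\Lambda/d}\;\|w\|_1,
\qquad
|r\bar w|_a\le2R\Lambda\,\|w\|_1 .
\end{equation}
In particular $\|\cdot\|_1$ is a norm on $V$. Take it as the error norm, and take $\|\cdot\|_*$ to be its dual under $\langle\cdot,\cdot\rangle$.

\paragraph{Flux and stability constants.}
By \eqref{eq:parts} and Cauchy--Schwarz, $\|D\sigma\|_*\le|\sigma|_a$. Hence $\Cf\le Q$. Moreover, by \eqref{eq:poincare},
\[
\|N_\theta(u+w)-N_\theta(u)\|_*\le L_0|r\bar w|_a+L_1\|w\|_1\le(2R\Lambda L_0+L_1)\|w\|_1,
\]
so we may take $C_\theta=2R\Lambda L_0+L_1$. Next, $\langle Kw,w\rangle\ge\epsilon\alpha\|w\|_1^2$, and $\beta>0$ forces $\alpha>0$. Thus $K$ is invertible on $V$ with $\|K^{-1}\|\le1/(\epsilon\alpha)$. It follows that $\tau<1$ and $\Cs\le1/\beta$.

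\paragraph{Second-order consistency.}
Pair \eqref{eq:residual} with $w$. An edge $e=(i,j)$ contributes $a_e\{(q_e-[p^j]_e)\cdot w_j-(q_e-[p^i]_e)\cdot w_i\}$, so
\begin{equation}
\label{eq:split}
\langle G_h^\star(v),w\rangle=
\sum_ea_e\Bigl(q_e-\frac{[p^i]_e+[p^j]_e}{2}\Bigr)\cdot(d_0w)_e
+\sum_ea_e\bigl([p^i]_e-[p^j]_e\bigr)\cdot\bar w_e .
\end{equation}
The first parenthesis has size at most $Ar_e^3$, by \eqref{eq:edge}. For the second, put $g(t)=S(x_i+t\,\delta x_e)\,\delta x_e$. Then $[p^i]_e=g(0)+g'(0)/2$ and $[p^j]_e=g(1)-g'(1)/2$. Their difference is the trapezoidal error for $g'$:
\[
[p^i]_e-[p^j]_e=\frac{g'(0)+g'(1)}{2}-\int_0^1g'(t)\,dt=\frac12\int_0^1t(1-t)\,g'''(t)\,dt .
\]
Since $|g'''|\le Mr_e^4$, this has size at most $Mr_e^4/12$. Applying Cauchy--Schwarz to \eqref{eq:split}, and then \eqref{eq:sizes} and \eqref{eq:poincare}, we get
\[
|\langle G_h^\star(v),w\rangle|
\le\rho^2\,|r|_a\Bigl(A\|w\|_1+\frac{M}{12}|r\bar w|_a\Bigr)
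\le Q\Bigl(A+\frac{R\Lambda M}{6}\Bigr)\rho^2\,\|w\|_1 .
\]
Theorem~\ref{thm:main} now applies with $\Cd h=Q(A+R\Lambda M/6)\rho^2$ and gives the energy bound. The bound in $\|\cdot\|_0$ follows from \eqref{eq:poincare}. \qed

\end{document}
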